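# The Exact Sample-Size Exponent of Spectral Descent, Muon and $p$-Norm Steepest Descent on Separable Data

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data with the cross-entropy loss, normalized steepest descent (NSD) and its momentum version (NMD) maximize the margin in any entry-wise or Schatten $p$-norm. The margin-gap bound of Fan, Schmidt and Thrampoulidis grows linearly with the sample size $n$. We determine the true polynomial dependence on $n$ for every $p$. With step sizes proportional to $t^{-1/2}$, the gap is $\tilde O(n^{\theta_p}/\sqrt t)$, and no smaller exponent is possible. The exponent $\theta_p$ comes from a sharp Hardy-type inequality. It is the same for both families of norms and for every momentum parameter. It vanishes only at $p=2$, equals $1/9$ at $p=4$, and equals $1/2$ at $p=1$ and $p=\infty$. In particular, sign descent, Signum, spectral descent and Muon, started at zero, can need $n^{1-\varepsilon}$ iterations to separate data that normalized gradient descent separates in polylogarithmically many.

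## 1 Introduction

Sign descent, spectral descent and Muon [2, 3] choose the unit-norm update that best aligns with the gradient or its moving average. Fan, Schmidt and Thrampoulidis [1] analyzed these methods together for multiclass linear classification with the cross-entropy (CE) loss. For every entry-wise or Schatten $p$-norm, they bound the margin gap by $O((\log t+n)/\sqrt t)$, with an extra factor of the dimension $d$ when momentum is used.

The term $n$ makes this bound uninformative for roughly $n^2$ iterations. It arises because their proxy function tracks the loss only after the loss has fallen to about $1/n$. With the exponential loss the proxy equals the loss, and $\log n$ suffices. One might therefore take the term $n$ for an artifact of the proof. We ask:

<p align="center"><i>How far can the <b>dependence on the sample size</b> be improved, and does the answer depend on the <b>norm</b>?</i></p>

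**Table 1.** Worst-case dependence on $n$, up to $n^{o(1)}$, for step sizes $\eta/\sqrt{t+1}$. Every row covers entry-wise and Schatten norms, with or without momentum.

| $p$ | Examples | Exponent in [1] | Exact exponent $\theta_p$ | Iterations to separate |
|---|---|---|---|---|
| $2$ | Normalized GD | $1$ | $0$ | $\mathrm{polylog}\,n$ |
| $3,\ 3/2$ | | $1$ | $\approx 0.049$ | $\approx n^{0.098}$ |
| $4,\ 4/3$ | | $1$ | $1/9$ | $n^{2/9}$ |
| $1$ | Coordinate descent | $1$ | $1/2$ | $n$ |
| $\infty$ | SignGD, Signum, **Spectral-GD, Muon** | $1$ | $1/2$ | $n$ |

We prove three results.

1. We reduce $n$ to $n^{\theta_p}$ for NSD and NMD (Theorem 1). The main tool is a sharp bound on how strongly the update can oppose the current iterate, on average over time.
2. For $p=\infty$ we give an explicit dataset that attains the exponent $1/2$ from zero initialization, for all momentum parameters at once (Lemma 6).
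3. For every other $p\neq2$ we turn the extremal function of our inequality into a dataset. This shows that $\theta_p$ is optimal throughout the family studied in [1] (Theorem 2).

## 2 Preliminaries

**Notations.** The symbol $\|\cdot\|$ denotes an entry-wise or Schatten $p$-norm with $1\le p\le\infty$. Its dual is $\|\cdot\|_*$, and $q$ is the conjugate exponent. For $1<p<\infty$ let $J(x)=|x|^{p-1}\operatorname{sign}x$. The map $J$ acts on entries in the entry-wise case and on singular values in the Schatten case.

**Setup.** The data are $(h_i,y_i)\in\mathbb R^d\times[k]$ for $i\in[n]$. For $W\in\mathbb R^{k\times d}$, let $s_{ic}$ be the softmax probability of class $c$ under the logits $Wh_i$. Put $Z_{ic}=(e_{y_i}-e_c)h_i^\top$. The loss, the proxy of [1], and the negative gradient are

$$\mathcal L=-\frac1n\sum_i\log s_{iy_i},\qquad \mathcal G=\frac1n\sum_i(1-s_{iy_i}),\qquad G=\frac1n\sum_{i,\,c\ne y_i}s_{ic}Z_{ic}.$$

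A subscript $t$ means evaluation at $W_t$. Write $\operatorname{mar}(W)=\min_{i,\,c\ne y_i}\langle Z_{ic},W\rangle$ and $\gamma=\max_{\|W\|\le1}\operatorname{mar}(W)$.

**Optimization Methods.** For $\beta\in[0,1)$, the iteration is

$$M_t=\frac{\sum_{\tau=0}^t\beta^\tau G_{t-\tau}}{\sum_{\tau=0}^t\beta^\tau},\qquad V_t\in\arg\max_{\|V\|\le1}\langle M_t,V\rangle,\qquad W_{t+1}=W_t+\eta_tV_t.$$

This is NSD for $\beta=0$ and NMD for $\beta>0$. The denominator does not affect $V_t$. As in [1], Muon means NMD in the spectral norm with exact orthogonalization.

The upper bound allows any maximizer $V_t$. The lower bounds use the maximizer of least Frobenius norm. For $p=\infty$ this is the usual sign or truncated-SVD update.

**Assumptions.** We assume $\gamma>0$, $\|h_i\|_1\le B$, and $\eta_t=\eta/\sqrt{t+1}$. Let $S_t=\sum_{\tau<t}\eta_\tau$ and $\bar S_t=\|W_0\|+S_t$, so that $\|W_t\|\le\bar S_t$. We use four facts from [1].

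- **(F1)** $\|Z_{ic}\|_*\le2B$ and $\|G\|_*\ge\gamma\mathcal G$.
- **(F2)** $\mathcal L(1-n\mathcal L/2)\le\mathcal G\le\mathcal L$. If $\mathcal G\le1/(2n)$, then $\mathcal L\le2\mathcal G$.
- **(F3)** Replacing $W$ by $W+\Delta$ changes each $s_{ic}$ and each $1-s_{ic}$ by a factor of at most $e^{2B\|\Delta\|}$.
- **(F4)** $\mathcal L(W+\Delta)\le\mathcal L(W)-\langle G,\Delta\rangle+2B^2\|\Delta\|^2e^{2B\|\Delta\|}\mathcal G(W)$.

## 3 A Hardy-Type Inequality for the Iterates

Define

$$\lambda_t=\|M_t\|_*,\qquad \phi_t=-\langle M_t,W_t\rangle/\lambda_t,\qquad \alpha_t=\eta_t/\bar S_t.$$

Separability gives $\lambda_t>0$. In Section 4 we show that $\log\mathcal L$ falls at a rate of at least roughly $1/\phi_t$ per unit of path length. Slow progress thus requires a descent direction that opposes $W_t$. But $W_t$ is built from the earlier descent directions, and this limits how long the opposition can last.

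**The exponent.** For $1<p<\infty$ define

$$F_c(x)=-x+cJ(x)(1-x),\qquad \kappa_p=\inf_{c>0}\ \sup_{x\in\mathbb R}F_c(x).$$

Set $\kappa_1=\kappa_\infty=1$, and for all $p$ let

$$\theta_p=\frac{\kappa_p}{1+\kappa_p}.$$

**Lemma 1 (Scalar inequality).** *Let $1<p<\infty$. The infimum is attained at some $c_p$, and for all real $v,x$,*

$$-J(v)x+c_pJ(x)(v-x)\le\kappa_p|v|^p.\tag{1}$$

*We have $\kappa_2=0$ and $\liminf_{p\to\infty}\kappa_p\ge1$. If $p\ne2$, then $\kappa_p>0$, and $F_{c_p}$ has maximizers $x_+\in(0,1)$ and $x_-<0$. The positive numbers $a_+=1/x_+-1$ and $a_-=1-1/x_-$ satisfy*

$$(p-1)a_+<1/\theta_p,\qquad a_-<1/\theta_p.\tag{2}$$

*Proof.* Note that $F_c<0$ on $(1,\infty)$. As $c$ grows, the maximum of $F_c$ on $[0,1]$ rises continuously from $0$ to $\infty$. The maximum on $(-\infty,0]$ falls continuously from $\infty$ to $0$. Any $c_p$ at which the two agree attains the infimum. Inequality (1) follows by homogeneity.

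For $p=2$ we have $F_1(x)=-x^2$. For $p>2$, $F_c$ is positive just to the left of $0$. For $p<2$, it is positive just to the right. So for $p\ne2$ we get $\kappa_p>0$, and both maximizers are interior.

The equations $F_{c_p}'(x_+)=0$ and $F_{c_p}(x_+)=\kappa_p$ give

$$(p-1)a_+-1=\frac1{c_px_+^{p-1}}=\frac{1-x_+}{\kappa_p+x_+}<\frac1{\kappa_p}.$$

Also $\kappa_p=F_{c_p}(x_-)<|x_-|$. This proves (2).

Finally, fix $0<y<x<1$ and let $p\to\infty$. If $c_p\le(xy)^{-p/2}$, then $F_{c_p}(-y)\ge y-o(1)$. Otherwise $F_{c_p}(x)\to\infty$. Let $y\uparrow1$. ∎

**Remark 1.** For $v\in L^p(\mathbb R)$ let $w(s)=\int_0^\infty e^{-\tau}v(s+\tau)\,d\tau$. This is Hardy's averaging operator in logarithmic time. Since $v-w=-w'$, the middle term of (1) integrates to zero, and

$$-\int J(v)\,w\le\kappa_p\int|v|^p.\tag{3}$$

For $p\neq2$, equality holds when $w(s)=e^{-a_+s}$ for $s\ge0$ and $w(s)=e^{a_-s}$ for $s\le0$, because then $w/v\in\{x_+,x_-\}$. Exchanging $v$ with $J(v)$ and reversing time shows that $\kappa_p=\kappa_q$.

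For $p=4$ we have $\frac18-F_8(x)=8(x^2-\frac x2-\frac18)^2$, which has a root of each sign. Hence $\kappa_4=1/8$ and $\theta_4=1/9$.

**Lemma 2 (Average opposition).** *For all $p\in[1,\infty]$ and $1\le t_1\le t_2$,*

$$\sum_{t=t_1}^{t_2-1}\alpha_t\frac{\phi_t}{\bar S_t}\le\kappa_p\sum_{t=t_1}^{t_2-1}\alpha_t+O_p(1).$$

*Proof.* For $p\in\{1,\infty\}$, use $\phi_t\le\bar S_t$. Otherwise, we claim that all matrices $V,X$ satisfy

$$-\langle J(V),X\rangle+c_p\langle J(X),V-X\rangle\le\kappa_p\|V\|^p.\tag{4}$$

In the entry-wise case, sum (1) over the entries.

In the Schatten case we follow the proof of Klein's trace inequality [14]. Replace $X$ by its symmetric dilation $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$, and likewise $V$. This commutes with $J$ and doubles both sides of (4). Let $(v_i,a_i)$ and $(x_j,b_j)$ be orthonormal eigenpairs of the two dilations. Apply (1) to $(v_i,x_j)$ and sum with the doubly stochastic weights $\langle a_i,b_j\rangle^2$. The result is (4).

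Now let $X_t=W_t/\bar S_t$. Then $\|X_t\|\le1$ and $X_{t+1}-X_t=\alpha_t(V_t-X_{t+1})$. By (4) and convexity of $\|\cdot\|^p$,

$$-\alpha_t\langle J(V_t),X_{t+1}\rangle\le\kappa_p\alpha_t-\frac{c_p}{p}\big(\|X_{t+1}\|^p-\|X_t\|^p\big).$$

The last term telescopes. Replacing $X_{t+1}$ by $X_t$ on the left costs at most $2\alpha_t^2\le2/t^2$. Since $J(V_t)=M_t/\lambda_t$, the lemma follows. ∎

## 4 Upper Bound for NSD and NMD

In this section, $C$ denotes a quantity bounded by a polynomial in

$$B,\quad 1/\gamma,\quad \|W_0\|,\quad \eta,\quad 1/\eta,\quad 1/(1-\beta),\quad \log(nk).$$

The polynomial depends only on $p$ and may change from line to line.

**Descent.** We need the usual descent estimate, together with a bound on the loss that holds before the proxy becomes accurate.

**Lemma 3.** *There is $t_1\le C$ such that for all $t\ge t_1$,*

$$\lambda_t\ge(\gamma-C\eta_t)\mathcal G_t\ge\tfrac\gamma2\mathcal G_t,\qquad \mathcal L_t-\mathcal L_{t+1}\ge(1-C\eta_t)\eta_t\lambda_t\ge\tfrac\gamma4\eta_t\mathcal G_t.\tag{5}$$

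*If also $\mathcal G_t\ge1/(2n)$, then*

$$\mathcal L_t\le\lambda_t(\phi_t+C).\tag{6}$$

*Proof.* We have $S_t-S_{t-\tau}\le2\eta\tau/\sqrt t$. By (F1) and (F3),

$$\|G_{t-\tau}-G_t\|_*\le2B\mathcal G_t\big(e^{4B\eta\tau/\sqrt t}-1\big).$$

Once $4B\eta/\sqrt t\le(1-\beta)/2$, summing against $\beta^\tau$ gives $\|M_t-G_t\|_*\le C\eta_t\mathcal G_t$. Together with (F1) and (F4), this proves (5).

Let $H_i$ be the entropy of $(s_{ic})_c$. Direct computation gives $\mathcal L=-\langle G,W\rangle+\frac1n\sum_iH_i$. With $g_i=1-s_{iy_i}$ we have $H_i\le g_i\log(ek/g_i)$. By Jensen's inequality, the average entropy is at most $\mathcal G\log(ek/\mathcal G)$. Therefore

$$\mathcal L_t\le\lambda_t\phi_t+C\eta_t\bar S_t\mathcal G_t+\mathcal G_t\log(2ekn).$$

Since $\eta_t\bar S_t\le C$ and $\mathcal G_t\le2\lambda_t/\gamma$, this gives (6). ∎

**Length of the initial phase.** Enlarge $t_1$, keeping $t_1\le C$, so that $\bar S_{t_1}\ge1$ and

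$$\sum_{t\ge t_1}\alpha_t\big(C\eta_t+C/\bar S_t\big)\le1$$

for the constants in (5) and (6). Let $t_2$ be the first $t\ge t_1$ with $\mathcal G_t<1/(2n)$. It is finite by (5).

**Lemma 4.** *We have $S_{t_2}\le Cn^{\theta_p}$.*

*Proof.* We may assume $t_2\ge2t_1+2$. First let $p\ne2$, and write $\kappa=\kappa_p$. For $t_1\le t<t_2$ put $a_t=(\phi_t+C)/\bar S_t$, which is positive by (6). For $0\le u\le1$ and $a>0$ we have $u/a\ge2u/\kappa-a/\kappa^2$. So (5) and (6) give

$$\log\frac{\mathcal L_t}{\mathcal L_{t+1}}\ge\frac{(1-C\eta_t)\alpha_t}{a_t}\ge\alpha_t\Big(\frac{2(1-C\eta_t)}\kappa-\frac{a_t}{\kappa^2}\Big).$$

Sum over time and apply Lemma 2. For $t_1\le t\le t_2$,

$$\log\frac{\mathcal L_{t_1}}{\mathcal L_t}\ge\frac1\kappa\sum_{\tau=t_1}^{t-1}\alpha_\tau-O_p(1)\ge\frac1\kappa\log\frac{\bar S_t}{\bar S_{t_1}}-O_p(1).$$

Since $\mathcal L_{t_1}\le\log k+2B\bar S_{t_1}\le C$, we get $\mathcal L_t\le C\bar S_t^{-1/\kappa}$. On the other hand, (5) gives $\mathcal L_t\ge\gamma(S_{t_2}-S_t)/(8n)$. Taking $t=\lfloor t_2/2\rfloor$ yields $S_{t_2}^{1+1/\kappa}\le Cn$.

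For $p=2$, (6) gives $\langle V_t,W_t\rangle=-\phi_t\le C$. Hence $\|W_{t+1}\|^2\le\|W_t\|^2+C\eta_t$, and so $\phi_t+C\le C\bar S_t^{1/2}$. Now (5) and (6) give

$$\log(\mathcal L_{t_1}/\mathcal L_t)\ge\big(\bar S_t^{1/2}-\bar S_{t_1}^{1/2}\big)/C.$$

As $\mathcal L_{t_2-1}\ge1/(2n)$, we conclude that $S_{t_2}\le C$. ∎

**Margin convergence.** After $t_2$ the proxy tracks the loss, and we argue as in [1].

**Theorem 1.** *For every entry-wise or Schatten $p$-norm, every $\beta\in[0,1)$, and every $t\ge2$ with $W_t\ne0$,*

$$\gamma-\frac{\operatorname{mar}(W_t)}{\|W_t\|}\le C\,\frac{n^{\theta_p}+\log t}{\sqrt t}.$$

*Proof.* For $t\ge t_2$, (F2) and (5) give $\mathcal L_t\le1/n$ and $\mathcal G_t\ge\mathcal L_t/2$. They also give

$$\sum_{t\ge t_2}\gamma\eta_t\mathcal L_t\le\frac8n,\qquad \log\frac{\mathcal L_t}{\mathcal L_{t+1}}\ge\gamma\eta_t\Big(1-\frac{n\mathcal L_t}2\Big)-C\eta_t^2.$$

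Thus $\log(n\mathcal L_t)\le-\gamma(S_t-S_{t_2})+C\log t$.

From $\log(1+e^{-\operatorname{mar}(W_t)})\le n\mathcal L_t\le1$ we get $e^{-\operatorname{mar}(W_t)}\le2n\mathcal L_t$. By Lemma 4,

$$\operatorname{mar}(W_t)\ge\gamma\bar S_t-C(n^{\theta_p}+\log t).$$

If the right side is positive, divide by $\|W_t\|\le\bar S_t$. If it is not, or if $t<t_2$, then $\sqrt t\le C(n^{\theta_p}+\log t)$. In that case the trivial bound $4B$ on the gap suffices. ∎

**Remark 2.** The bound has no factor $d$, but dimension-free rates with momentum were already obtained by Li, Tang and Zou [8]. Our improvement is the power of $n$. The case $p=2$ uses the classical perceptron argument.

## 5 Lower Bounds for NSD and NMD

**Reduction to vectors.** We design hard instances as weighted lists of vectors. The next lemma, proved in Appendix A, converts such a list into CE data for either family of norms.

**Lemma 5.** *Let $h_1,\dots,h_N\in\mathbb R^{d_0}$ satisfy $\|h_j\|_1\le H$, where $H\ge1$. Let $\mu_1,\dots,\mu_N\ge1$ and $b\ge2$ be integers. For either family of norms there are a dataset with $B\le1$, having $k\mu_j$ samples of type $j$, and a linear map $w\mapsto W(w)$ with the following properties.*

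1. *Put $f_j=\langle h_j,w\rangle$. On a sample of type $j$, all pairwise margins of $W(w)$ lie within $\max_l|h_j[l]w[l]|/b$ of $f_j$, and one of them equals $f_j$. The total wrong-class probability $\sigma_j$ is a fixed symmetric function of the products $h_j[l]w[l]$.*
2. *If $W_0=W(w_0)$, then $W_t=W(w_t)$ and $w_{t+1}=w_t+\eta_t'v_t$, where $\eta_t'/\eta_t$ is a constant in $(0,1]$. The vector $v_t$ maximizes, over the unit $\ell_p$ ball, the inner product with the momentum average of vectors of the form*
$$g[l]=\sum_j\mu_j\sigma_jh_j[l](1-e_{jl}),\qquad 0\le e_{jl}\le1/b.\tag{7}$$
3. *The numbers $k$, $d$ and $\|W(w)\|/\|w\|_p$ are polynomially bounded in $d_0,b,H$. In the entry-wise case, $k=2$ and $\|W(w)\|\le2H\|w\|_p$.*

By property 1,

$$e^{-f_j}\le\frac{\sigma_j}{1-\sigma_j}\le k\exp\big(-f_j+\|h_j\|_\infty\|w\|_\infty/b\big).\tag{8}$$

We write $S'_t=\sum_{\tau<t}\eta'_\tau\le S_t$ for the path length in the vector problem.

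**Sign descent, spectral descent and Muon.** For $p=\infty$ a chain suffices. Each type of sample pushes the next coordinate in the wrong direction at full speed. That coordinate can turn back only when the type is nearly fitted.

**Lemma 6.** *Let $p=\infty$ and $\varepsilon>0$. For all large $N$ there is a vector instance with $d_0=N+1$, $H=2$, bounded $b$, and $\log\sum_j\mu_j=\Theta(N)$ such that:*

- *for some $w$ with $\|w\|_\infty=1$, the margin of $W(w)$ is bounded below by a positive constant;*
- *starting from $w_0=0$, we have $f_N<0$ whenever $0<S'_t\le(\sum_j\mu_j)^{1/2-\varepsilon}$.*

*The instance does not depend on $\beta$ or on the step sizes.*

*Proof.* Fix $\vartheta\in(0,1)$, $1<R<2/(1+\vartheta)$ and $b>2/(1-\vartheta)$. Set

$$h_j=e_j-\vartheta e_{j+1},\qquad \rho=\vartheta(1-1/b)^3,\qquad s_j=\frac{R^{j-2}\log b}{2-(1+\vartheta)R}\quad(j\ge2).$$

The all-ones vector gives margin at least $(1-\vartheta)/2$. Let $\mu_N=1$ and $\mu_{j-1}=\lceil\mu_j/\rho\rceil$, and then multiply $\mu_1$ by $\lceil2e^{2s_2}\rceil$. Thus $\sum_j\mu_j=\Theta(\rho^{-N})$.

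We show by induction on $t$ that $g_t[j]<0$ whenever $j\ge2$ and $S'_t\le s_j$. Momentum averages of negative numbers are negative, and no coordinate moves at speed above one. So the claim at earlier times gives, for $j\ge 2$,

$$w_t[j]=-S'_t\ \text{ if }S'_t\le s_j,\qquad w_t[j]\le S'_t-2s_j\ \text{ otherwise}.$$

Coordinate $N+1$ of $g_t$ is always negative. For $2\le j\le N$, (7) gives

$$g_t[j]\le\mu_j\sigma_j-\vartheta(1-1/b)\mu_{j-1}\sigma_{j-1}.$$

Suppose $S'_t\le s_j$. The right side is negative in each of three cases.

- If $j=2$, then $f_1\le2s_2$. So $\sigma_1\ge e^{-2s_2}/2$, and the extra weight on $\mu_1$ suffices.
- If $j\ge3$ and $S'_t\le s_{j-1}$, then coordinates $j-1$, $j$ and $j+1$ of $w_t$ are equal. So $\sigma_{j-1}=\sigma_j$.
- If $j\ge3$ and $S'_t>s_{j-1}$, then $f_{j-1}\le(1+\vartheta)s_j-2s_{j-1}\le-\log b$. So $\sigma_{j-1}\ge1-1/b$ by (8).

This closes the induction. Hence $f_N=-(1-\vartheta)S'_t$ whenever $S'_t\le s_N=\Theta(R^N)$. The exponent obtained is $\log R/\log(1/\rho)$. It can be made arbitrarily close to

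$$\frac{\log(2/(1+\vartheta))}{\log(1/\vartheta)},$$

which tends to $1/2$ as $\vartheta\uparrow1$. ∎

**General $p$.** For finite $p$ the coordinates share a speed budget. We make each coordinate follow a shifted copy of the extremal function in Remark 1. Training then splits into phases of geometrically growing length, and one type of sample is fitted in each phase. The features are differences of consecutive target gradients, so the unfitted types sum to the gradient we need. Appendices B and C prove the following.

**Lemma 7.** *Let $1\le p<\infty$ with $p\ne2$, and fix $\varepsilon,\beta,\eta$. For all large $N$ there is a vector instance with $d_0=O(N)$, bounded $b$, $\log\sum_j\mu_j=\Theta(N)$, and $\|w_0\|_p=O(\log k)$ such that:*

- *all the $h_j$ have the same positive entry in one coordinate, and its value does not depend on $N$;*
- *some $f_j$ is negative whenever $S'_t\le(\sum_j\mu_j)^{\theta_p-\varepsilon}$.*

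*Here $H=O(1)$ for $p>1$, and $H=O(N)$ for $p=1$.*

**Theorem 2.** *Fix an entry-wise or Schatten $p$-norm with $p\ne2$, and fix $\beta$, $\eta$ and $\varepsilon>0$. For infinitely many $n$ there are a separable dataset with $B\le1$ and an initialization such that*

$$k,\ d,\ 1/\gamma,\ \|W_0\|\le(\log n)^{O(1)},\qquad \operatorname{mar}(W_t)<0\quad\text{for all }1\le t\le n^{2\theta_p-\varepsilon}.$$

*For $p=\infty$ we can take $W_0=0$ and data independent of $\beta$ and $\eta$. For entry-wise norms with $p>1$ we can take $k=2$, with $1/\gamma$ and $\|W_0\|$ bounded independently of $n$.*

*Proof.* Apply Lemma 5 to the instance of Lemma 6 or 7, with $\varepsilon/4$ in place of $\varepsilon$. Then $n=k\sum_j\mu_j$ and $N=\Theta(\log n)$, which gives the size bounds. By property 1, a negative $f_j$ implies a negative margin. Finally, $S'_t\le2\eta\sqrt t$. ∎

**Remark 3.** The margin gap exceeds $\gamma$ throughout this period. So no exponent below $\theta_p$ is possible in Theorem 1, even with additional factors polynomial in $k$, $d$ and $\log t$.

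The maximum margins in any two of our norms differ by a factor of at most $kd$. By Theorem 1 with $p=2$, normalized gradient descent therefore separates the same data in $\mathrm{polylog}\,n$ iterations. Muon needs $n^{1-\varepsilon}$.

## 6 Related Works

Telgarsky [4] proved margin maximization for boosting, and Gunasekar et al. [5] extended it to steepest descent in general norms. Nacson et al. [6] obtained rates for the exponential loss. Ji and Telgarsky [7] obtained faster Euclidean rates, including for the logistic loss.

The closest work is [1], whose setting, proxy and late-phase argument we use. It has been extended to mini-batches [8], homogeneous networks [9], and inexact orthogonalization [10]. The finite-time spectral-margin bound in [10] pays only $\log n$, but it concerns the exponential loss. We know of no published determination of the CE sample-size exponent for these methods when $p\ne2$.

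Tyurin [11] gives a lower bound linear in $n$ for unnormalized gradient descent in the limit of large steps, which is a different regime. Benhaim, Bach and Kunstner [12] show that sign descent can scale far better than gradient descent with CE on a bigram model. Our data are highly imbalanced, and on them sign and spectral methods lose to the normalized Euclidean method.

Several of our techniques have precedents. Proving a sharp Hardy-type inequality through a pointwise bound is standard; see Strzelecki [13] for Hardy's operator minus the identity. Chain instances are familiar from oracle lower bounds [15]. Bounding the error through path length, and matching the bound with a self-similar example, are ideas from the theory of matching pursuit [16, 17].

## 7 Conclusion

The term $n$ in the rates of [1] can be reduced to $n^{\theta_p}$, up to logarithmic factors, and no smaller power is possible. Among the $p$-norms, only $p=2$ avoids a polynomial initial phase.

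Our results determine exponents and leave the logarithmic factors open. The Schatten examples have inverse-polylogarithmic rather than constant margin, and the examples for finite $p$ use a nonzero initialization. The lower bounds concern path length, so they do not exclude faster separation with growing step sizes.

## References

[1] C. Fan, M. Schmidt, C. Thrampoulidis. Implicit bias of spectral descent and Muon on multiclass separable data. NeurIPS 2025. arXiv:2502.04664.

[2] J. Bernstein, L. Newhouse. Old optimizer, new norm: an anthology. arXiv:2409.20325.

[3] K. Jordan et al. Muon: an optimizer for hidden layers in neural networks. 2024.

[4] M. Telgarsky. Margins, shrinkage, and boosting. ICML 2013.

[5] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. arXiv:1802.08246.

[6] M. S. Nacson et al. Convergence of gradient descent on separable data. arXiv:1803.01905.

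[7] Z. Ji, M. Telgarsky. Characterizing the implicit bias via a primal-dual analysis. arXiv:1906.04540.

[8] J. Li, X. Tang, D. Zou. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.

[9] E. Gronich, G. Vardi. The implicit bias of Adam and Muon on smooth homogeneous neural networks. arXiv:2602.16340.

[10] Y. Wu, M. Mansouri, Z. Zhu. From spectral to Frobenius: when Muon loses its spectral implicit bias. arXiv:2610.20112.

[11] A. Tyurin. From logistic regression to the perceptron algorithm: exploring gradient descent with large step sizes. AAAI 2025.

[12] A. Benhaim, F. Bach, F. Kunstner. The cross-entropy gap: scaling laws for sign descent and gradient descent. arXiv:2612.02334.

[13] M. Strzelecki. Hardy's operator minus identity and power weights. J. Funct. Anal., 2020.

[14] D. Petz. A survey of certain trace inequalities. Banach Center Publ., 1994.

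[15] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

[16] R. DeVore, V. Temlyakov. Some remarks on greedy algorithms. Adv. Comput. Math., 1996.

[17] J. Klusowski, J. Siegel. Sharp convergence rates for matching pursuit. arXiv, 2023.

[18] Y. Benyamini, J. Lindenstrauss. *Geometric Nonlinear Functional Analysis.* AMS, 2000, Section 9.1.

## A From Vectors to Multiclass Data

We prove Lemma 5.

**Entry-wise norms.** Use $\mu_j$ copies each of $(h_j/(2H),1)$ and $(-h_j/(2H),2)$. Let $W(w)$ have rows $Hw$ and $-Hw$. The margins equal $f_j$. The negative gradient is a fixed positive multiple of $W(g)$, with $e_{jl}=0$ in (7).

**Schatten norms.** Choose a prime $r$ with $d_0b\le r\le2d_0b$. The classes are the points of the plane $\mathbb F_r^2$, and $d=k=r^2$. For each of the $r+1$ lines $\ell$ through the origin, define

$$Q_\ell[y,c]=\frac1r\mathbf 1[y-c\in\ell]-\frac1{r^2}.$$

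These are mutually orthogonal projections of rank $r-1$, and they annihilate constants. Choose disjoint sets $\Lambda_1,\dots,\Lambda_{d_0}$ of $b$ lines each. At least one line is unused. Put $P_l=\sum_{\ell\in\Lambda_l}Q_\ell$.

For each class $y$, take $\mu_j$ samples with label $y$ and feature $\frac1{2bH}\sum_lh_j[l]P_le_y$. Since $\|Q_\ell e_y\|_1\le2$, we have $B\le1$. Define $W(w)=2rH\sum_lw[l]P_l$. The margin against a class $c\ne y$ is

$$\sum_lh_j[l]w[l]\Big(1-\frac1b\mathbf 1[\operatorname{span}(y-c)\in\Lambda_l]\Big).$$

This proves property 1.

For type $j$, the probability of a wrong class $c$ depends only on $\ell=\operatorname{span}(y-c)$. Call it $\pi_\ell$. It is constant on each $\Lambda_l$, and $\sigma_j=(r-1)\sum_\ell\pi_\ell$. On mean-zero vectors,

$$\sum_y\sum_{c:\,y-c\in\ell\setminus\{0\}}(e_y-e_c)e_y^\top=r(I-Q_\ell).$$

So the contribution of type $j$ to the negative gradient is a fixed positive multiple of

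$$\mu_j\sum_lh_j[l]\Big(\sum_\ell\pi_\ell-\pi_{\ell_l}\Big)P_l,\qquad\text{where }\ell_l\in\Lambda_l.$$

Since $\pi_{\ell_l}\le\frac1b\sum_\ell\pi_\ell$, this has the form (7).

**The updates.** In both constructions, every $p$-norm of $W(w)$ in the relevant family is a constant multiple of $\|w\|_p$, and the constant is at least one. By Hölder's inequality, orthogonal projection onto the range of $W(\cdot)$ does not increase the norm. So the maximizer of least Frobenius norm lies in that range. Properties 2 and 3 follow. ∎

## B A Self-Similar Trajectory

Let $1<p<\infty$ with $p\ne2$. We work with sequences indexed by $\mathbb Z$ and the shift $(Tx)[l]=x[l-1]$. For $R>1$ close to one, put $\xi=R^{-a_+}$ and $\zeta=R^{-a_-}$. Define

$$\hat w[l]\propto\begin{cases}\xi^l,&l\ge0,\\ \zeta^{-l},&l\le0,\end{cases}\qquad v=\hat w-R^{-1}T^{-1}\hat w,\qquad u=J(v).$$

Choose the positive scale so that $\|v\|_p=1$. Note that $\hat w=\sum_{i\le0}R^iT^iv$.

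Let $P=-\langle u,\hat w\rangle$. As $R\downarrow1$, the ratio $v[l]/(\hat w[l]\log R)$ tends to $1/x_+$ for $l\ge0$ and to $1/x_-$ for $l<0$. Riemann sums for the equality case of (3) therefore give $P\log R\to\kappa_p$. Set

$$\rho=\frac{P}{R(1+P)},\qquad z=u-\rho Tu.$$

Then

$$\frac{\log R}{\log(1/\rho)}\to\theta_p\qquad\text{as }R\downarrow1.\tag{9}$$

By (2), we can fix $R$ so close to one that $0<\rho<\min\{\xi^{p-1},\zeta\}$.

Put $\zeta'=\zeta^{p-1}$, $\chi=\max\{\xi,\zeta'\}$ and $\omega=\min\{1,q-1\}$. For $p>2$ we have $\rho^\omega<\xi$. For $p<2$ we have $\rho^\omega<\zeta<\zeta'$. In both cases,

$$\rho^\omega<\chi.\tag{10}$$

Define $K_i=\langle T^iz,v\rangle$ and $A_i=\langle T^iz,\hat w\rangle$. Then $K_i\to0$ as $|i|\to\infty$, and

$$A_i=\sum_{l\ge0}R^{-l}K_{i+l}=K_i+A_{i+1}/R.$$

The $A_i$ are the target scores at the end of a phase. The next lemma says that earlier types are fitted and later ones are not.

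**Lemma 8.** *We have $K_0>0$, $K_{-1}>0$, and*

$$A_i>0\ \ (i\le-1),\qquad A_0=0,\qquad A_i\le-RK_0\chi^{i-1}\ \ (i\ge1).$$

*Moreover,*

$$K_{i+2}-(\xi+\zeta')K_{i+1}+\xi\zeta'K_i=0\qquad(i\ge0).\tag{11}$$

*Proof.* Pairing the definition of $v$ with $u$ gives $\langle Tu,\hat w\rangle=-R(1+P)$. Hence $A_0=0$. Also $K_0\ge1-\rho>0$, and $A_1=-RK_0$.

The difference $v[l+1]-\xi v[l]$ vanishes for $l\ge0$, and $z$ is geometric on $l\le-1$. Thus for $i\ge0$,

$$K_{i+1}-\xi K_i=\sum_{l\le-1}z[l-i]\big(v[l+1]-\xi v[l]\big)=(\zeta')^i(K_1-\xi K_0).$$

This proves (11). The sequence $(A_i)_{i\ge0}$ obeys the same recurrence. So for $i\ge1$,

$$A_i=A_1\sum_{l=0}^{i-1}\xi^l(\zeta')^{i-1-l}\le A_1\chi^{i-1}.$$

The difference $\hat w[l-1]-\zeta\hat w[l]$ vanishes for $l\le0$ and is positive for $l\ge1$. Also $z[l]>0$ for $l\ge1$, because $\rho<\xi^{p-1}$. Thus for $i\le0$,

$$A_{i-1}-\zeta A_i=\sum_{l\ge1}z[l-i]\big(\hat w[l-1]-\zeta\hat w[l]\big)>0.$$

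Hence $A_i>0$ for $i\le-1$. Finally, $K_{-1}=A_{-1}$. ∎

## C Tracking the Trajectory

**Proof Overview.** We add one coordinate to make the data separable. We then show that in phase $j$ the algorithm moves almost along $T^jv$. The recurrence (11) prevents errors in the phase lengths from accumulating. We treat $1<p<\infty$ first and $p=1$ at the end.

**The instance.** Using (10), fix $\rho^\omega<\chi_2<\chi_1<\chi$. For a large integer $m$, put

$$\nu=\chi_1^m,\qquad \delta=\chi_2^m,\qquad b=\lceil\rho^{-m}\rceil.$$

Then $\rho^m\le\rho^{m\omega}\ll\delta\ll\nu\ll\chi^m$ as $m\to\infty$. In the induction below, implied constants depend only on $p,R,\beta,\eta$.

Add a coordinate $*$ and define

$$\bar v_j=\big((1-\nu)^{1/p}T^jv,\ \nu^{1/p}\big),\qquad \bar u_j=J(\bar v_j),\qquad h_j=\bar u_j-\rho\bar u_{j+1}.$$

Use the types $j=1,\dots,N$, with $\mu_j=\lceil b\rho^{j-N}\rceil$. The $\bar v_j$ are unit vectors, $h_j[*]=(1-\rho)\nu^{1/q}$, and

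$$\langle h_i,\bar v_j\rangle=(1-\nu)K_{i-j}+(1-\rho)\nu.\tag{12}$$

Set $D_i=D_0R^i$ for $i\le0$, and $w_0=\sum_{i\le0}D_i\bar v_i$. Choose $D_0$ so that $\eta\le\delta D_0$ and

$$k\rho^{-j}\exp\big(-\delta D_0R^{(j-1)/2}/(2R^2)\big)\le\rho^m\qquad\text{for all }j\ge1.\tag{13}$$

For fixed $m$, it suffices to take $D_0=O(\log k)$.

To get a finite dimension, restrict the $h_j$ and $w_0$ to the coordinate $*$ and the coordinates $|l|\le2N$. This causes relative errors $e^{-\Omega(N)}$, which are below $\rho^m$ for large $N$. We include them in the error terms.

**Phases.** Let $\tau_0=0$. Let $\tau_j$ be the first time after $\tau_{j-1}$ at which $f_j\ge\delta D_{j-1}$, and put $D_j=S'_{\tau_j}-S'_{\tau_{j-1}}$. During phase $j$, write $D=D_{j-1}$ and $s=S'_t-S'_{\tau_{j-1}}$.

We prove three statements for $1\le j\le N-m$, by induction on $j$ and on $t$ within each phase.

- **(a)** For $\tau_{j-1}\le t<\tau_j$: $f_i\ge\delta D/R^2$ if $i<j$, and $f_i\le-\delta D$ if $j<i\le j+m$.
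- **(b)** For $\tau_{j-1}\le t\le\tau_j$: $s\le2RD$ and $\|w_t-w_{\tau_{j-1}}-s\bar v_j\|_p\le C_1\delta D$.
- **(c)** $|D_j/D-R|\le C_2\nu$.

The constants $C_1$ and $C_2\ge1$ are fixed in Steps 1 and 3, before $m$ is chosen. For large $m$, (c) places all earlier ratios $D_i/D_{i-1}$ in $[\sqrt R,R^2]$. In particular, $D\ge D_0R^{(j-1)/2}$ and $\|w_t\|_p=O(D)$.

**Step 1: the direction of motion.** Suppose (a) holds at time $t$. By (F3), momentum averaging increases $\sigma_i$ and $1-\sigma_i$ by a factor of at most $\sum_\tau\beta^\tau e^{2S_\tau}=O(1)$. Divide the momentum vector by $b\rho^{j-N}$, and use (8) and (13).

- The types $i<j$ contribute $O(\rho^m)$ in total.
- The types $j<i\le j+m$ have averaged probability $1-O(\rho^m)$, so their contributions telescope.
- The remaining types have total weight $O(\rho^m)$.

Rounding and the factors $e_{il}$ also contribute $O(\rho^m)$. So, in $\ell_q$, the rescaled momentum vector is

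$$\rho\bar u_{j+1}+\sigma h_j+O(\rho^m)\qquad\text{for some }\sigma\in[0,1].\tag{14}$$

Moreover, $\sigma=1-O(\rho^m)$ if $f_j\le-\delta D$.

The map sending $g$ to its unit $\ell_p$ maximizer is the Mazur map applied to $g/\|g\|_q$. It is $\omega$-Hölder on every annulus of $\ell_q$ that avoids zero [18]. This has two consequences:

$$v_t=\bar v_j+O(\rho^{m\omega})\quad\text{if }f_j\le-\delta D,\qquad\qquad \langle h_j,v_t\rangle\ge K_{-1}/2\quad\text{in all cases}.\tag{15}$$

To see the second, note that $\sigma\mapsto\|\rho\bar u_{j+1}+\sigma h_j\|_q$ is convex. Its derivative is the inner product of $h_j$ with the maximizer. At $\sigma=0$ the derivative is at least $(1-\nu)K_{-1}$, by (12). So the same bound holds for all $\sigma\in[0,1]$, and the norm stays in $[\rho,1]$.

By (15), $f_j$ increases throughout the phase, and it crosses $[-\delta D,\delta D]$ within path length $O(\delta D)$. Before that, the velocity error is $O(\rho^{m\omega})=o(\delta)$. This proves the displacement bound in (b) at time $t+1$, as long as $s\le2RD$, and it fixes $C_1$.

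**Step 2: the scores.** By the displacement bounds for this phase and the earlier ones,

$$w_t=\sum_{l<j}D_l\bar v_l+s\bar v_j+O(\delta D).\tag{16}$$

By (c) for the earlier phases, $|D_{j-1-l}-DR^{-l}|=O(C_2\nu D\,lR^{-l/2})$. Put $\psi=s/(RD)$ and

$$\epsilon_i=\sum_{l\ge0}(l+1)R^{-l/2}|K_{i+l}|.$$

The $\epsilon_i$ are bounded, and they tend to zero as $i\to-\infty$. From (12), (16) and $RK_i=RA_i-A_{i+1}$,

$$f_{j+i}=(1-\nu)D\big[(1-\psi)A_{i+1}+\psi RA_i\big]+(1-\rho)\nu\Big(s+\sum_{l<j}D_l\Big)+O(C_2\nu D\epsilon_i+\delta D).\tag{17}$$

For $i=0$ this reads $f_j=D[(1-\psi)A_1+O(C_2\nu)]$. Each step has length at most $\delta D$, and the steps have infinite sum. So the phase ends, and it does so at $\psi=1+O(C_2\nu)$. In particular, $s\le2RD$ throughout. We may also replace $\psi$ by $\min\{\psi,1\}$ in (17) without changing the form of the error.

We now check (a) using Lemma 8.

- For $1\le i\le m$, the bracket in (17) is at most $-RK_0\chi^m$. This dominates all other terms.
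- For $i\le-i_0$, where $i_0$ is a large constant independent of $m$, the bracket is nonnegative. The second term of (17) is at least twice the error. So $f_{j+i}\ge(1-\rho)\nu D/2$.
- For $-i_0<i\le-2$, and for $i=-1$ with $\psi\ge1/2$, the bracket is at least a positive constant.
- For $i=-1$ with $\psi<1/2$, we have had $f_j\le-\delta D$ so far in this phase. By (15) and $K_{-1}>0$, the score $f_{j-1}$ has been increasing. It began the phase at a value of at least $\delta D_{j-2}\ge\delta D/R^2$.

Thus (a) and (b) hold throughout the phase.

**Step 3: the phase lengths.** Let $Y_j=\sum_{l\le j}K_{j-l}D_l$. For $j\le0$ we have $Y_j=D_jA_0=0$.

For $j\ge1$, we have $f_j=O(\delta D)$ at time $\tau_j$. So (12) and (16) give $Y_j=O(\nu D)$. This estimate uses only the crude ratio bounds $[\sqrt R,R^2]$, so its constant does not depend on $C_2$. By (11),

$$Y_j-(\xi+\zeta')Y_{j-1}+\xi\zeta'Y_{j-2}=K_0D_j+\big(K_1-(\xi+\zeta')K_0\big)D_{j-1}.$$

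For the sequence $D_l=R^l$ the left side vanishes. Hence the right side equals $K_0(D_j-RD_{j-1})$. It follows that $D_j-RD=O(\nu D)$, which proves (c) and fixes $C_2$.

**Conclusion for $1<p<\infty$.** By (a), some score is negative at every time before $\tau_{N-m}$. By (c), the path length up to that time is at least $D_0(R-C_2\nu)^{N-m}$. For fixed $m$, we have $\sum_j\mu_j=\Theta(\rho^{-N})$. Choose $R$ close to one using (9), then choose $m$ large, and let $N\to\infty$. This proves Lemma 7 for these $p$.

**The case $p=1$.** By Lemma 1, choose a finite $p'$ with $\theta_{p'}>1/2-\varepsilon/2$. Take the construction above for $p'$, without truncation, and let

$$\mathcal A=\{\bar v_1,\dots,\bar v_N,\ e_*,\ w_0/(2\|w_0\|_{p'})\}.$$

Use the features $(\langle h_j,a\rangle)_{a\in\mathcal A}$, whose entries are bounded by $2$ in absolute value. A coefficient vector represents the corresponding combination of the elements of $\mathcal A$. Start with coefficient $2\|w_0\|_{p'}$ on the last element.

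Then $\ell_1$ steepest descent moves the represented vector along a maximizer over the convex hull of $\pm\mathcal A$. Formula (14) still holds, with the error measured in the maximum norm over $\mathcal A$. Only (15) needs a new proof.

By strict convexity, $|\langle u,T^lv\rangle|<1$ for $l\ne0$, and these numbers tend to zero as $|l|\to\infty$. So $\bar v_j$ is the unique maximizer for $\bar u_j$ among $\pm\mathcal A$, with a gap independent of $N$ and of all large $m$. This gives the first part of (15).

For the second part, if $\sigma\le\rho^{m/2}$, the same gap gives $v_t=\bar v_{j+1}$. Otherwise, comparing $v_t$ with $\bar v_{j+1}$ in (14) gives

$$\langle h_j,v_t\rangle\ge\langle h_j,\bar v_{j+1}\rangle-O(\rho^{m/2})\ge K_{-1}/2.$$

The rest of the argument is unchanged, and Lemma 7 follows. ∎
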